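# Nearly Minimax Estimation of Mixture Weights in One Pass by Phase-Space Arc Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of a prior from a stream of i.i.d. data, at the cost of a few Bayesian updates per observation. First, we define a recursion on pairs of a potential and a measure, the phase space of Matsubara's Hamiltonian dynamics of Bayesian inference. Observations move the potential, and the measure follows an arc towards the Gibbs measure of that potential. Second, we derive rates of convergence from a dissipation inequality for this recursion. For mixtures of $d\ge2$ known components, it reads each observation once, needs $O(d)$ memory and $O(d)$ operations per observation, and has expected excess logarithmic loss $O(d\log d/n)$. The constant is universal: likelihood ratios may be unbounded, the Fisher information may be singular, and the model may be misspecified. The rate is minimax up to the factor $\log d$. To our knowledge, earlier guarantees at this cost and generality were of order $\sqrt{d/n}$, up to logarithms. For Gaussian location mixtures with an arbitrary mixing distribution on a known cube of $\mathbb R^p$, the recursion has Kullback–Leibler risk $O((\log n)^{3p/2}/n)$.

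## 1. Introduction

An observation $x$ with likelihood $a_x(\theta)$ turns a prior $P$ on a parameter space $\Theta$ into the posterior
$$
dP_*(\theta)=\frac{a_x(\theta)}{m_P(x)}\,dP(\theta),\qquad m_P(x):=\int_\Theta a_x\,dP .
$$
Matsubara (2023) showed that the arc $s\mapsto(1-s)P+sP_*$ is one of two coordinates of a Hamiltonian arc field. The other coordinate is a potential $f$, and the Hamiltonian is the minimum free energy. That paper ends by suggesting that optimisation methods may benefit from such systems. We use its two coordinates to construct an estimator.

The arc already has a statistical use. Following it for a short time after each new observation is the *predictive recursion* of Smith and Makov (1978) and Newton (2002); see Flores (2026) for a geometrical account. It estimates the prior, or mixing distribution, from i.i.d. data with law $\nu$. The natural measure of accuracy is the excess logarithmic loss
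$$
R(P):=\sup_Q\int\log\frac{m_Q}{m_P}\,d\nu, \tag{1}
$$
where $Q$ ranges over probability measures on $\Theta$. If $\nu$ is itself a mixture, $R(P)$ is the Kullback–Leibler divergence between $\nu$ and the fitted mixture.

Predictive recursion is cheap, but its general guarantees are slow. Martin and Tokdar (2009) obtained a Kullback–Leibler rate of about $n^{-1/3}$. Martin (2018) drew attention to the gap between this and the rate of nearly $n^{-1}$ for Bayesian Gaussian mixtures (Ghosal and van der Vaart, 2001). Faster asymptotic rates are known for a fixed regular finite mixture (Martin, 2012), but they are not uniform over models.

The same gap is familiar when $\Theta$ has $d$ points, where (1) is also the loss of a portfolio. The minimax order is $d/n$. At a cost of $O(d)$ per observation, averaged predictive recursion gives $O(\sqrt{d\log d/n})$ (Orseau, Lattimore and Legg, 2017). The stochastic method of Tsai, Cheng and Li (2024) has the same order up to logarithms. Known fast rates are more expensive. Up to logarithms, the rate $d^2/n$ costs $d^3$ operations per observation (Mhammedi and Rakhlin, 2022; Zimmert, Agarwal and Kale, 2022). The rate $d/n$ costs $d^2(n+d)$ (Jézéquel, Ostrovskii and Gaillard, 2022), or an integration over the simplex (Cover, 1991). These expensive methods apply to arbitrary data sequences, for which van Erven et al. (2020) posed the problem of being both fast and optimal.

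We show that, for i.i.d. data, the fast rate is available at linear cost. For every family of $d$ likelihoods and every $\nu$, our one-pass estimator satisfies
$$
\mathbb E\,R(\widehat P)\le C\,\frac{d\log d}{n}
$$
with a universal constant $C$. The construction also applies to infinite parameter spaces that can be divided into cells on which the likelihood is regular.

Several ingredients come from earlier work. The division into stages, each with a fixed reference gradient, is that of streaming variance reduction (Johnson and Zhang, 2013; Frostig et al., 2015). The analysis there needs a finite condition number, which mixtures need not have. Bach and Moulines (2013) avoided this requirement for least squares. A stage of our recursion approximates a Bregman proximal step, in the spirit of Chrétien and Hero (2000). It does so by composite mirror descent (Duchi et al., 2010) with a weighted entropy (Bubeck et al., 2017). We also lower the weight of a logarithmic barrier to pay for ratios of weights, as Agarwal et al. (2017) and Luo, Wei and Zheng (2018) did by increasing learning rates.

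The new point is how unbounded likelihood ratios are controlled. An exact identity at the midpoint of the arc produces a non-negative term that grows only linearly in these ratios. We show that this term absorbs both sources of sampling error.

Section 2 fixes notation and recalls the minimum free energy. Section 3 defines the recursion and states the dissipation inequality. Section 4 gives the rates, and Section 5 discusses their limits. All proofs are in the appendices.

## 2. Background

### 2.1. Notation and Terminology

Let $\Theta$ be a Polish space. Measures on $\Theta$ are finite and non-negative, and $\langle u,P\rangle:=\int u\,dP$. We write $uP$ for the measure with density $u$ with respect to $P$.

The likelihood $a_x(\theta)\in[0,\infty)$ is jointly measurable, and no $a_x$ vanishes identically. Observations are i.i.d. with an arbitrary law $\nu$, which need not be a mixture. The notation $m_P(x)=\langle a_x,P\rangle$ is used for every measure $P$.

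We write $\mathbb E[V;A]$ for $\mathbb E[V1_A]$. An *operation* is an exact arithmetic operation, comparison, exponential, logarithm, or evaluation of $a_x(\theta)$. Memory is counted in real numbers.

### 2.2. Minimum Free Energy

For a potential $f$, let $G(f,P):=-\log\langle e^{-f},P\rangle$. The Hamiltonian of Matsubara (2023) is $G(f,P)-\langle f,P\rangle$. At the negative log-likelihood $f=-\log a_x$, the two first variations of $G$ are
$$
\partial_1G=P_*,\qquad \partial_2G=-\,a_x/m_P(x).
$$
Minimising (1) means minimising the average of $G(-\log a_x,P)$ over $P$.

In predictive recursion an observation acts through $\partial_1G$ and moves the measure. In our recursion it acts through $\partial_2G$ and moves a potential, which in turn moves the measure. Our recursion is dissipative and is not a discretisation of the conservative flow. We use none of the existence or conservation theorems for that flow.

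## 3. Phase-Space Arc Recursions

### 3.1. Cells and Forces

The following assumption is in force throughout this section.

**Assumption 1.** There are a measurable partition of $\Theta$ into non-empty cells $\Theta_1,\dots,\Theta_d$, a constant $\kappa\ge1$, and separable Hilbert spaces $(\mathcal H_j,\|\cdot\|_j)$ of measurable functions on $\Theta_j$, such that for every $j$:

1. $\sup_{\Theta_j}|u|\le\|u\|_j$ for all $u\in\mathcal H_j$;
2. the restriction of every $a_x$ belongs to $\mathcal H_j$, and $\|a_x\|_j\le\kappa\inf_{\Theta_j}a_x$.

Let $\mathcal H=\bigoplus_j\mathcal H_j$, regarded as a space of functions on $\Theta$.

**Definition 1 (Admissible Pair).** A pair $(D,\tau)$ is *admissible* if some subspace $\mathcal V\subset\mathcal H$ of dimension at most $D$ has the following property. For every $x$ there is $v\in\mathcal V$ with $\|a_x-v\|_j\le\tau\inf_{\Theta_j}a_x$ for all $j$.

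**Remark 1.** If $\Theta$ has $d$ points, Assumption 1 is no restriction. It holds with singleton cells, $\mathcal H_j=\mathbb R$ and $\kappa=1$. The pair $(d,0)$ is admissible.

For a measure $P$ that charges every cell, let $\omega_P$ be the function equal to $P(\Theta_j)$ on $\Theta_j$. Given $\mu>0$, the *force* of an observation $x$ is the function
$$
g_x(P):=1-\frac{a_x}{m_P(x)}-\frac{\mu}{\omega_P}.
$$
It is the first variation of $G(-\log a_x,P)+P(\Theta)-\mu\sum_j\log P(\Theta_j)$. The term $P(\Theta)$ replaces normalisation. The last term acts as a Dirichlet prior on the cell masses.

### 3.2. Definition of the Recursion

**Definition 2 (Stage).** Let $P$ charge every cell, and let $\mu\in(0,1]$ and $\Lambda\ge1$. Put
$$
N:=\lceil32\kappa^2\Lambda/\mu\rceil,\qquad\eta:=1/(16\kappa).
$$
The *stage* with input $(P,\mu,\Lambda)$ reads $2N$ new observations $X_1,\dots,X_N,X_1',\dots,X_N'$ as follows.

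1. Compute $\bar g:=N^{-1}\sum_{i=1}^Ng_{X_i}(P)$.
2. Start from $f_1=0$. For $t=1,\dots,N$, set
$$
Z_t:=e^{-f_t}P,\qquad Y_t:=\tfrac12(P+Z_t),
$$
$$
f_{t+1}:=\max\Big\{-\Lambda,\ f_t+\eta\,\omega_P\big(\bar g+2g_{X'_t}(Y_t)-2g_{X'_t}(P)\big)\Big\}.
$$
3. Return $P^+:=N^{-1}\sum_{t=1}^NY_t$.

Thus $Y_t$ is the midpoint of the arc from $P$ to the unnormalised Gibbs measure of $f_t$. In particular,
$$
\tfrac12P\le P^+\le e^\Lambda P. \tag{2}
$$

**Definition 3 (Phase-Space Arc Recursion).** Let $P_0$ be a probability measure with $P_0(\Theta_j)=1/d$, and put $\mu_k:=(2/3)^k$. Given $K\ge0$ and $\Lambda_1,\dots,\Lambda_K\ge1$, let $P_k$ be the output of the stage with input $(P_{k-1},\mu_k,\Lambda_k)$. The estimator is $\widehat P:=P_K/P_K(\Theta)$.

Only $P$, $\bar g$, $f_t$ and the running sum of the $Y_t$ are retained between observations. Each observation requires a fixed number of pointwise updates and of integrations over each cell. When $\Theta$ has $d$ points, this means $O(d)$ memory and $O(d)$ operations.

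### 3.3. Dissipation of Energy

For a measure $Q$, define the *energy* of $P$ relative to $Q$ by
$$
W_\mu(Q,P):=\int\frac{m_Q}{m_P}\,d\nu-1+P(\Theta)-Q(\Theta)+\mu\,U(Q,P),\qquad U(Q,P):=\sum_{j=1}^d\frac{Q(\Theta_j)}{P(\Theta_j)} .
$$
It is convex in $P$. If $P$ and $Q$ are probability measures and $\nu$ has density $m_Q$, then $W_0(Q,P)$ is the chi-squared divergence between the two mixtures. Up to sampling error and a change of $\mu$, one stage halves the energy.

**Theorem 1 (Dissipation of Energy).** *Suppose Assumption 1, and let $(D,\tau)$ be admissible. For the stage with input $(P,\mu,\Lambda)$ and every fixed measure $Q\le e^\Lambda P$,*
$$
2\,\mathbb E\,W_\mu(Q,P^+)\le W_{3\mu/2}(Q,P)+\frac72\mu d+\frac{P(\Theta)+5D}{N}+\frac{\tau^2}{6}.
$$

*Proof.* See Appendix A. ∎

## 4. One-Pass Estimation of Priors

### 4.1. Finite Mixtures

Our main result places no condition on the likelihoods or on the law of the data.

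**Theorem 2.** *Let $\Theta$ have $d\ge2$ points, with singleton cells and $\kappa=1$. Given $n\ge1$, let $K\ge0$ be the largest integer with $200(\log d+12)(3/2)^K\le n$, or $K=0$ if there is none. Put*
$$
\Lambda_k:=\log d+4(K-k+1).
$$
*The recursion reads at most $n$ observations, once each, with $O(d)$ memory and $O(d)$ operations per observation. There is a universal constant $C$ such that, for every likelihood and every law $\nu$ of the i.i.d. observations,*
$$
\mathbb E\,R(\widehat P)\le C\,\frac{d\log d}{n}.
$$

*Proof.* See Appendix B.1. ∎

**Remark 2.** The multinomial model is the case $a_x(\theta)=1\{x=\theta\}$. For fixed $d$, its minimax Kullback–Leibler risk is $(1+o(1))(d-1)/(2n)$ (Braess and Sauer, 2004). No estimator, whatever its cost, can therefore improve Theorem 2 by more than a factor of order $\log d$.

**Corollary 1.** *Let $\Theta$ have $d\ge2$ points.*

1. *For i.i.d. data there are predictions $\widetilde P_t$, based on $X_1,\dots,X_{t-1}$ and computed with $O(d)$ memory and $O(d)$ operations per round, such that for a universal constant $C$ and all $n\ge2$,*
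$$
\mathbb E\max_Q\sum_{t=1}^n\log\frac{m_Q(X_t)}{m_{\widetilde P_t}(X_t)}\le C\,d\log d\,\log n .
$$
2. *Given a fixed data set that can be sampled uniformly at unit cost, its average log-likelihood can be maximised to expected error $\varepsilon\in(0,1]$ in $O(d^2\log d/\varepsilon)$ operations.*

*Proof.* See Appendix B.2. ∎

For i.i.d. markets, item 1 is within a factor of order $\log d$ of the regret bound of Cover's universal portfolio. Item 2 improves the stochastic complexity $\widetilde O(d^2/\varepsilon^2)$ of Tsai, Cheng and Li (2024), who asked for accelerated or variance-reduced methods.

### 4.2. Infinite Parameter Spaces

For a general $\Theta$, the rate is governed by the best admissible pair. The recursion uses neither this pair nor the spaces $\mathcal H_j$.

**Theorem 3.** *Suppose Assumption 1. Given $n\ge2$ and $L\ge0$, put $\Lambda_k=\Lambda:=L+2\log n$ for all $k$. Let $K\ge0$ be the largest integer with $200\kappa^2\Lambda(3/2)^K\le n$, or $K=0$ if there is none. The recursion reads at most $n$ i.i.d. observations. For every probability measure $Q\le e^LP_0$ and every admissible $(D,\tau)$,*
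$$
\mathbb E\int\log\frac{m_Q}{m_{\widehat P}}\,d\nu\ \le\ \mathbb E\log\int\frac{m_Q}{m_{\widehat P}}\,d\nu\ \le\ 3000\,\frac{\kappa^3d\,(L+2\log n)+D}{n}+\tau^2 .
$$

*Proof.* See Appendix B.3. ∎

**Corollary 2.** *Let $\Theta=[-M,M]^p$, and let $a_x(\theta)$ be the $\mathcal N(\theta,I_p)$ density at $x$. Let the data be i.i.d. with density $m_{P^\circ}$, where $P^\circ$ is any probability measure on $\Theta$. Given $n\ge2$, replace by $0$ each observation of norm greater than $M\sqrt p+2\sqrt{p\log n}$. With $P_0$ uniform and the cells and parameters specified in Appendix B.4, the estimator of Theorem 3 satisfies*
$$
\mathbb E\,\mathrm{KL}\big(m_{P^\circ}\,\|\,m_{\widehat P}\big)\le C_{p,M}\,\frac{(\log n)^{3p/2}}{n}.
$$

*Proof.* See Appendix B.4. ∎

Here $\widehat P$ is a probability measure with a density on $\Theta$, and $P^\circ$ may be singular. A one-pass recursion thus attains the nearly parametric rate of Bayesian Gaussian mixtures.

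## 5. Conclusion

We constructed a recursion in which the data move a potential and the potential moves the prior along an arc. For finite mixtures and i.i.d. data, its risk is minimax up to a factor $\log d$, and its cost is of the order of reading the likelihood values. The same dissipation inequality gives a nearly parametric rate for Gaussian location mixtures on a cube.

The bounds are in expectation, and their constants are large and have not been optimised. We do not know whether the factor $\log d$ can be removed at linear cost. The proofs rely on the i.i.d. assumption, so they do not settle the problem of van Erven et al. (2020) for arbitrary sequences.

## Appendix A. Proofs for Results in Section 3

Three lemmas precede the main proof. Fix the input $(P,\mu,\Lambda)$ and the measure $Q$, and write $\omega=\omega_P$. Let $(\cdot,\cdot)$ and $\|\cdot\|$ denote the inner product and norm of $\mathcal H$. Put
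$$
\pi_x:=\omega\,a_x/m_P(x)\in\mathcal H .
$$
Since $\sum_jP(\Theta_j)\inf_{\Theta_j}a_x\le m_P(x)$, Assumption 1 gives
$$
\|\pi_x\|\le\kappa,\qquad0\le\pi_x\le\kappa. \tag{A1}
$$
By (A1) and (2), all forces, potentials and energies below are bounded by deterministic constants.

For a measure $Z$ and $Y=(P+Z)/2$, define the ratios
$$
r_x:=m_Y(x)/m_P(x),\qquad\rho_j:=Y(\Theta_j)/P(\Theta_j).
$$
They are at least $1/2$. With $\phi(r):=(r-1)^2/r$, set
$$
S_x(Y):=\phi(r_x)+\mu\sum_j\phi(\rho_j),\qquad S(Y):=\int S_x(Y)\,d\nu(x),\qquad g(Y):=\int g_x(Y)\,d\nu(x).
$$

### A.1. The Identity at the Midpoint of an Arc

**Lemma 1.** *For $Y=(P+Z)/2$,*
$$
\langle2g(Y)-g(P),Z-Q\rangle=2W_\mu(Q,Y)-W_\mu(Q,P)-\mu d+2S(Y).
$$

*Proof.* Since $Z=2Y-P$, the left-hand side equals
$$
2\langle g(Y),Y-Q\rangle-\langle g(P),P-Q\rangle+2\langle g(Y)-g(P),Y-P\rangle .
$$
The definition of the force gives $\langle g(Y),Y-Q\rangle=W_\mu(Q,Y)-\mu d$, and likewise for $P$. It also gives $\langle g(Y)-g(P),Y-P\rangle=S(Y)$, because $(1-1/r)(r-1)=\phi(r)$. ∎

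Each of the next two lemmas uses one of the two copies of $S$ in this identity.

### A.2. The Error of the Potential Updates

**Lemma 2.** *Put $\delta_t:=2g_{X_t'}(Y_t)-2g_{X'_t}(P)$. For every realisation of the data,*
$$
\sum_{t=1}^N\langle\bar g+\delta_t,Z_t-Q\rangle\le\sum_{t=1}^NS_{X'_t}(Y_t)+P(\Theta)+16\kappa\big(\Lambda U(Q,P)+d\big).
$$

*Proof.* Let $q=dQ/dP\in[0,e^\Lambda]$ and $z_t=e^{-f_t}$, and write $\mathrm{kl}(u,z):=u\log(u/z)-u+z$. With $c=\eta\omega(\bar g+\delta_t)$, the update is $z_{t+1}=\min\{e^\Lambda,z_te^{-c}\}$.

If the cap is inactive, then $\log(z_t/z_{t+1})=c$. If it is active, then $\log(z_t/z_{t+1})\ge c$ and $z_{t+1}\ge q$. In both cases,
$$
c\,(z_{t+1}-q)\le(z_{t+1}-q)\log\frac{z_t}{z_{t+1}}=\mathrm{kl}(q,z_t)-\mathrm{kl}(q,z_{t+1})-\mathrm{kl}(z_{t+1},z_t). \tag{A2}
$$

On $\Theta_j$, with $x=X_t'$ and the ratios of $Y_t$,
$$
\omega\delta_t=2\pi_x(1-1/r_x)+2\mu(1-1/\rho_j).
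$$
Both brackets lie in $[-1,1]$, and $\pi_x+\mu\le2\kappa$. Hence $v:=\eta\omega\delta_t$ satisfies $|v|\le1/4$. Maximising the left-hand side below over $z_{t+1}$ gives
$$
v(z_t-z_{t+1})-\mathrm{kl}(z_{t+1},z_t)\le z_t(e^{-v}-1+v)\le z_tv^2. \tag{A3}
$$
By the Cauchy–Schwarz inequality,
$$
(\omega\delta_t)^2\le8\kappa\big[\pi_x(1-1/r_x)^2+\mu(1-1/\rho_j)^2\big].
$$
Divide by $\omega$ and integrate against $Z_t\le2Y_t$. This shows that $\eta\langle\omega\delta_t^2,Z_t\rangle\le S_x(Y_t)$.

Now add (A2) and (A3), divide by $\eta\omega$, and integrate against $P$. With $I_t:=\langle\mathrm{kl}(q,z_t)/\omega,P\rangle$, we obtain
$$
\langle\bar g,Z_{t+1}-Q\rangle+\langle\delta_t,Z_t-Q\rangle\le16\kappa(I_t-I_{t+1})+S_{X_t'}(Y_t),
$$
where $Z_{N+1}:=z_{N+1}P$. Since $Z_1=P$, summation yields
$$
\sum_t\langle\bar g+\delta_t,Z_t-Q\rangle\le\sum_tS_{X'_t}(Y_t)+16\kappa(I_1-I_{N+1})+\langle\bar g,P-Z_{N+1}\rangle .
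$$

We have $-2\kappa/\omega\le\bar g\le1$. The inequality $\mathrm{kl}(q,z/2)\ge0$ implies $z/2\le\mathrm{kl}(q,z)+q$. Therefore
$$
\langle\bar g,P-Z_{N+1}\rangle\le P(\Theta)+16\kappa\big(I_{N+1}+U(Q,P)\big).
$$
Finally, $\mathrm{kl}(q,1)+q\le\Lambda q+1$, so $I_1+U(Q,P)\le\Lambda U(Q,P)+d$. ∎

### A.3. The Error of the Reference Force

Let $\xi:=N^{-1}\sum_i\pi_{X_i}-\int\pi_x\,d\nu$, so that $\bar g=g(P)-\xi/\omega$.

**Lemma 3.** *There is a random variable $\zeta$ with $\mathbb E\zeta\le2\mu d+5(D+\tau^2/\mu)/N$ such that, simultaneously for all measures $Z\le e^\Lambda P$,*
$$
\langle\xi/\omega,Z-P\rangle\le S\big((P+Z)/2\big)+\zeta .
$$

*Proof.* Define the positive trace-class operator $\Sigma:=\int\pi_x\otimes\pi_x\,d\nu$ on $\mathcal H$. Put
$$
y:=(\Sigma+\mu)^{-1}\xi,\qquad w_x:=(\pi_x,y).
$$
Then $\xi=\int w_x\pi_x\,d\nu+\mu y$. Since $\langle\pi_x/\omega,Z-P\rangle=2(r_x-1)$,
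$$
\langle\xi/\omega,Z-P\rangle=\int2w_x(r_x-1)\,d\nu+\mu\langle y/\omega,Z-P\rangle. \tag{A4}
$$

*Construction of $\zeta$.* For $v\le1$,
$$
\sup_{r>0}\{v(r-1)-\phi(r)\}=\big(1-\sqrt{1-v}\big)^2\le v^2 .
$$
Applying this at $\min\{v,1\}$ gives $v(r-1)\le\phi(r)+v^2+(v-1)_+r$ for every real $v$. As $r_x\le e^\Lambda$,
$$
2w_x(r_x-1)\le\phi(r_x)+4w_x^2+e^\Lambda(2w_x-1)_+ .
$$
For the second term of (A4), we use $y\le\frac12+\frac12(2y-1)_+$, together with $Z(\Theta_j)/P(\Theta_j)=2\rho_j-1$ and $\rho_j\le\phi(\rho_j)+2$. These give
$$
\langle y/\omega,Z\rangle\le\sum_j\phi(\rho_j)+\tfrac32d+\tfrac12e^\Lambda\langle(2y-1)_+/\omega,P\rangle .
$$
The claimed inequality therefore holds with
$$
\zeta:=\int\big[4w_x^2+e^\Lambda(2w_x-1)_+\big]d\nu+\tfrac32\mu d+\mu\Big\langle\frac{\frac12e^\Lambda(2y-1)_+-y}{\omega},P\Big\rangle .
$$

*The tail terms.* Fix $h\in\mathcal H$ with $\|h\|\le\kappa$. Put $w=(h,y)$ and $\sigma^2=\mathbb Ew^2$. We claim that
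$$
e^\Lambda\,\mathbb E(2w-1)_+\le\sigma^2\le1. \tag{A5}
$$
Write $w=N^{-1}\sum_i(V_i-\mathbb EV_i)$ with $V_i=((\Sigma+\mu)^{-1}h,\pi_{X_i})$. Then
$$
|V_i|\le\kappa^2/\mu,\qquad\mathbb EV_i^2=\big(h,\Sigma(\Sigma+\mu)^{-2}h\big)\le\kappa^2/(4\mu).
$$
Let $\lambda:=N\mu/(2\kappa^2)\ge16\Lambda\ge16$. Each summand of $\lambda w$ is at most $1$ in absolute value, and $\sigma^2\le1/(8\lambda)$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb Ee^{\lambda w}\le e^{\lambda^2\sigma^2}$. Hence
$$
\mathbb E[e^{\lambda w}-1-\lambda w]\le e^{\lambda^2\sigma^2}-1\le\lambda^2\sigma^2e^{\lambda/8}.
$$
The function $u\mapsto e^{\lambda u}-1-\lambda u$ is non-negative and convex. Its tangent at $1/2$ shows that it dominates $\frac\lambda2(e^{\lambda/2}-1)(2u-1)_+$. Since $\Lambda\le\lambda/16$ and $\lambda\ge16$,
$$
e^\Lambda\,\mathbb E(2w-1)_+\le\frac{2\lambda e^{3\lambda/16}}{e^{\lambda/2}-1}\,\sigma^2\le\sigma^2 .
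$$
This proves (A5).

The bound (A5) applies to $w_x$ by (A1). It also applies to $y(\theta)$, because evaluation at $\theta$ has norm at most one on $\mathcal H$. As $\mathbb Ey=0$ and $\langle1/\omega,P\rangle=d$, Fubini's theorem gives
$$
\mathbb E\zeta\le5\,\mathbb E\int w_x^2\,d\nu+2\mu d .
$$

*The quadratic term.* The covariance of $\xi$ is at most $\Sigma/N$. Thus
$$
\mathbb E\int w_x^2\,d\nu=\mathbb E(y,\Sigma y)\le N^{-1}\operatorname{tr}A,\qquad A:=\Sigma^2(\Sigma+\mu)^{-2}.
$$
This trace is an effective dimension of the kind used in ridge regression (Caponnetto and De Vito, 2007). By the computation leading to (A1), each $\pi_x$ is within distance $\tau$ of the subspace $\omega\mathcal V$, whose dimension is at most $D$. Compute the trace in an orthonormal basis adapted to this subspace. Using $A\le I$ on the subspace and $A\le\Sigma/\mu$ on its orthogonal complement gives $\operatorname{tr}A\le D+\tau^2/\mu$. ∎

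### A.4. Proof of Theorem 1

Take expectations in Lemma 2. The observation $X'_t$ is independent of $Z_t$. We may therefore replace $\delta_t$ by $2g(Y_t)-2g(P)$, and $S_{X'_t}$ by $S$. Moreover, $\bar g=g(P)-\xi/\omega$ and $\mathbb E\langle\xi/\omega,P-Q\rangle=0$. Lemma 3 then gives
$$
\frac1N\sum_t\mathbb E\langle2g(Y_t)-g(P),Z_t-Q\rangle\le\frac2N\sum_t\mathbb ES(Y_t)+\mathbb E\zeta+\frac{P(\Theta)+16\kappa(\Lambda U(Q,P)+d)}N .
$$
By Lemma 1, the terms in $S$ cancel. Use the convexity of $W_\mu(Q,\cdot)$ and the bound $16\kappa\Lambda/N\le\mu/2$ to obtain
$$
2\,\mathbb EW_\mu(Q,P^+)\le W_\mu(Q,P)+\frac\mu2U(Q,P)+\frac32\mu d+\frac{P(\Theta)}N+\mathbb E\zeta .
$$
The first two terms on the right sum to $W_{3\mu/2}(Q,P)$. The bound on $\mathbb E\zeta$, with $5/(N\mu)\le1/6$, finishes the proof. ∎

## Appendix B. Proofs for Results in Section 4

Let $N_k$ be the value of $N$ in stage $k$, and let $\mathcal F_k$ be generated by the data of the first $k$ stages. For $k\ge1$,
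$$
48\le32\kappa^2\Lambda_k/\mu_k\le N_k\le33\kappa^2\Lambda_k/\mu_k. \tag{B1}
$$
For a probability measure $Q$, write $\mathcal W_k:=W_{\mu_k}(Q,P_k)$. Since $U(Q,P_0)=d$ and $m_Q/m_{P_0}\le\kappa d$, we have $\mathcal W_0\le2\kappa d$.

Note that $P_{k-1}(\Theta)\le\mathcal W_{k-1}+2$ and $3\mu_k/2=\mu_{k-1}$. On the event $\{Q\le e^{\Lambda_k}P_{k-1}\}$, Theorem 1 therefore gives
$$
2\,\mathbb E[\mathcal W_k\mid\mathcal F_{k-1}]\le\Big(1+\frac1{N_k}\Big)\mathcal W_{k-1}+\frac72\mu_kd+\frac{5D+2}{N_k}+\frac{\tau^2}6. \tag{B2}
$$

### B.1. Proof of Theorem 2

By (B1), the number of observations read when $K\ge1$ is at most
$$
\frac{66}{\mu_K}\sum_{i\ge0}(2/3)^i(\log d+4i+4)=\frac{198(\log d+12)}{\mu_K}\le n .
$$
The choice of $K$ also gives $\mu_K\le300(\log d+12)/n$. It suffices to prove that $\mathbb ER(\widehat P)\le4330\,\mu_Kd$.

Neither the recursion nor $R$ changes if $a_x$ is multiplied by a positive number depending on $x$. We may thus assume $\max_\theta a_x(\theta)=1$. By Fatou's lemma, $Q\mapsto\int\log m_Q\,d\nu$ is upper semicontinuous on the simplex. Let $Q$ be a maximiser. For a measure $P$ of full support, put
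$$
\Delta(P):=\int\log\frac{m_Q}{m_P}\,d\nu+P(\Theta)-1=R\Big(\frac P{P(\Theta)}\Big)+P(\Theta)-1-\log P(\Theta).
$$
The inequalities $\log u\le u-1$ and $\log u\le u/2$ give
$$
0\le R\big(P/P(\Theta)\big)\le\Delta(P)\le W_0(Q,P),\qquad P(\Theta)\le2\Delta(P)+2. \tag{B3}
$$
Set $v_k:=\mathcal W_k/(\mu_kd)$ and $U_k:=U(Q,P_k)$. By (B3),
$$
0\le U_k\le d\,v_k,\qquad\Delta(P_k)\le\mu_kd\,v_k .
$$
Let $T$ be the first $k\in\{0,\dots,K-1\}$ with $U_k>e^{\Lambda_{k+1}}$, and let $T=K$ if there is none.

*Step 1: contraction up to time $T$.* The event $\{T\ge k\}$ lies in $\mathcal F_{k-1}$, and on it $Q\le e^{\Lambda_k}P_{k-1}$. There, (B2) with $(D,\tau)=(d,0)$ gives
$$
\mathbb E[v_k\mid\mathcal F_{k-1}]\le\tfrac{49}{64}v_{k-1}+2\le\tfrac45v_{k-1}+2 .
$$
Since $v_0\le2$, induction yields
$$
\mathbb E[v_k;T\ge k]\le10. \tag{B4}
$$
For $i\le k$ and $A\in\mathcal F_i$, the same iteration yields
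$$
\mathbb E[v_k;A,\,T\ge k]\le10\,(4/5)^{k-i}+10\,\mathbb P(A,\,T\ge i). \tag{B5}
$$

*Step 2: early stopping carries little energy.* Fix $k<K$ and put $l=4(K-k)$. On $\{T=k\}$ we have $U_k>de^l$. By (2), $U_k\le2^{k-i}U_i$ for all $i\le k$. In particular $U_k\le2^kd$, so $\{T=k\}$ is empty unless $k>l$.

Suppose $k>l$ and let $i=k-l$. On $\{T=k\}$,
$$
v_i\ge U_i/d>(e/2)^l\ge(5/4)^l .
$$
Take $A=\{v_i>(5/4)^l\}$. By (B4) and Markov's inequality, $\mathbb P(A,\,T\ge i)\le10(4/5)^l$. Since $\{T=k\}\subset A\cap\{T\ge k\}$, (B5) gives
$$
\mathbb E[v_k+1;T=k]\le120\,(4/5)^l\le120\cdot2^{-(K-k)}. \tag{B6}
$$

*Step 3: stability after time $T$.* Theorem 1 always applies with the input $P$ as the comparison measure. We have $W_{3\mu/2}(P,P)=\frac32\mu d$, and $\log u\le u-1$ gives $W_\mu(P,P^+)\ge\Delta(P^+)-\Delta(P)$. With (B1) and (B3), it follows for every $k\ge1$ that
$$
\mathbb E[\Delta(P_k)\mid\mathcal F_{k-1}]\le(1+1/N_k)\,\Delta(P_{k-1})+3\mu_kd .
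$$
Since $\prod_k(1+1/N_k)\le2$ and $\sum_{i>k}\mu_i\le2\mu_k$,
$$
\mathbb E[\Delta(P_K)\mid\mathcal F_k]\le2\big(\Delta(P_k)+6\mu_kd\big)\le12\mu_kd\,(v_k+1). \tag{B7}
$$

*Step 4: conclusion.* Use (B4) on $\{T=K\}$, and (B6) and (B7) on $\{T=k\}$ for $k<K$. As $\mu_k=(3/2)^{K-k}\mu_K$,
$$
\mathbb ER(\widehat P)\le\mathbb E\Delta(P_K)\le\mu_Kd\Big(10+1440\sum_{k<K}(3/4)^{K-k}\Big)\le4330\,\mu_Kd .\qquad∎
$$

### B.2. Proof of Corollary 1

*Item 1.* Normalise $a_x$ as in Appendix B.1, and put $\gamma:=\max_Q\int\log m_Q\,d\nu$. Divide time into the blocks $\{2^i,\dots,2^{i+1}-1\}$, $i\ge0$. On block $0$ predict with $P_0$, for which $R(P_0)\le\log d$. During block $i$, run the recursion of Theorem 2 afresh with sample size $2^i$, and predict with its output throughout block $i+1$.

Each block contributes $O(d\log d)$ to the expected excess loss. Hence
$$
n\gamma-\mathbb E\sum_{t\le n}\log m_{\widetilde P_t}(X_t)=O(d\log d\log n).
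$$

By Cover and Ordentlich (1996), the uniformly weighted universal portfolio has, on every sequence, cumulative log-likelihood at least $\max_Q\sum_{t\le n}\log m_Q(X_t)-(d-1)\log(n+1)$. Its weights at time $t$ depend only on the past, so its expected cumulative log-likelihood is at most $n\gamma$. Thus
$$
\mathbb E\max_Q\sum_{t\le n}\log m_Q(X_t)\le n\gamma+(d-1)\log(n+1).
$$
Adding the two displays proves the claim.

*Item 2.* Apply Theorem 2 with $\nu$ the empirical law of the data set and $n=\lceil Cd\log d/\varepsilon\rceil$. ∎

### B.3. Proof of Theorem 3

By (B1), when $K\ge1$ the recursion reads at most $198\kappa^2\Lambda/\mu_K\le n$ observations. In all cases $\mu_K\le300\kappa^2\Lambda/n$ and $2^K\le(9/4)^K\le n^2$. By (2), $Q\le e^L2^KP_{k-1}\le e^\Lambda P_{k-1}$, so (B2) holds at every stage.

Put $\bar d:=\kappa d+D/(\kappa^2\Lambda)$ and $u_k:=\mathbb E\mathcal W_k$. By (B1) and (B2),
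$$
2u_k\le(1+1/N_k)\,u_{k-1}+4\mu_k\bar d+\tau^2/6 .
$$
We claim that $u_k\le10\mu_k\bar d+\tau^2$. This holds for $k=0$. If it holds for $k-1$, then
$$
2u_k\le\tfrac{49}{48}(15\mu_k\bar d+\tau^2)+4\mu_k\bar d+\tau^2/6\le20\mu_k\bar d+2\tau^2 .
$$
Finally, $\log u\le u-1$ gives
$$
\log\int\frac{m_Q}{m_{\widehat P}}\,d\nu=\log\int\frac{m_Q}{m_{P_K}}\,d\nu+\log P_K(\Theta)\le\mathcal W_K .
$$
Taking expectations and inserting the bound on $\mu_K$ proves the second inequality of the theorem. The first is Jensen's inequality. ∎

### B.4. Proof of Corollary 2

Constants denoted by $C$ depend only on $p$ and $M$. Put
$$
b:=M\sqrt p,\qquad B:=b+2\sqrt{p\log n},\qquad h:=1/(B+b)\le1 .
$$
The modified observation is $\widetilde X:=X1\{|X|\le B\}$. Divide $\Theta$ into $d=\lceil b/h\rceil^p\le C(\log n)^{p/2}$ congruent cubes with centres $\theta_j$. Every point of $\Theta_j$ has the form $\theta_j+ht$ with $|t|\le1$. Take $\kappa=e^{5/2}$ and $L=p\log n$.

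*Assumption 1.* Let $\mathcal H_j$ consist of the functions
$$
u(\theta_j+ht)=e^{-h^2|t|^2/2}\sum_\beta c_\beta t^\beta\qquad\text{with}\qquad\|u\|_j^2:=e\sum_\beta\beta!\,c_\beta^2<\infty,
$$
where $\beta$ ranges over multi-indices. Since $\sum_\beta t^{2\beta}/\beta!=e^{|t|^2}\le e$, the Cauchy–Schwarz inequality gives $\sup|u|\le\|u\|_j$.

For $|x|\le B$, the vector $z=h(x-\theta_j)$ satisfies $|z|\le1$, and
$$
a_x(\theta_j+ht)=a_x(\theta_j)\,e^{-h^2|t|^2/2}\,e^{z\cdot t}.
$$
Therefore $\|a_x\|_j\le e\,a_x(\theta_j)$ and $\inf_{\Theta_j}a_x\ge e^{-3/2}a_x(\theta_j)$. This verifies Assumption 1 on the sample space $\{|x|\le B\}$.

*An admissible pair.* Let $l=\lceil\log n\rceil$. On each cell, delete the terms of degree at least $l$ from $e^{z\cdot t}$. The squared norm of the error is
$$
e\,a_x(\theta_j)^2\sum_{i\ge l}\frac{|z|^{2i}}{i!}\le\frac{e^2a_x(\theta_j)^2}{l!}.
$$
Thus $D=d\,l^p$ and $\tau^2=e^5/l!$ are admissible. We have $D\le C(\log n)^{3p/2}$, and $l!\ge e^{l-2}$ gives $\tau^2\le e^7/n$.

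*The comparison measure.* Divide $\Theta$ into $n^p$ congruent cubes. Let $Q$ spread the $P^\circ$-mass of each cube uniformly over it. Then $Q\le e^LP_0$. The measures $P^\circ$ and $Q$ admit a coupling at distance at most $2b/n$. Joint convexity of relative entropy gives
$$
\mathrm{KL}(m_{P^\circ}\|m_Q)\le2b^2/n^2 .
$$

*Conclusion.* Put $\psi:=\log(m_Q/m_{\widehat P})$, and let $X$ be a new observation. Theorem 3, applied to the law of $\widetilde X$, gives
$$
\mathbb E\psi(\widetilde X)\le C\,\frac{(\log n)^{p/2+1}+(\log n)^{3p/2}}n\le C\,\frac{(\log n)^{3p/2}}n .
$$
Moreover, $|\psi(x)|\le2b|x|+b^2$ and $\mathbb P(|X|>B)\le2p/n^2$. By the Cauchy–Schwarz inequality, $\mathbb E|\psi(X)-\psi(\widetilde X)|\le C/n$. The result follows from
$$
\mathbb E\,\mathrm{KL}(m_{P^\circ}\|m_{\widehat P})=\mathrm{KL}(m_{P^\circ}\|m_Q)+\mathbb E\psi(X).\qquad∎
$$
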